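\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\G{{\mathcal G}}
\def\M{{\mathcal M}}
\def\E{{\mathcal E}}
\def\VaR{\mathrm{VaR}}
\def\AVaR{\mathrm{AVaR}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Counting the preference reversals of risk measures along a route}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A driver whose preferences are not additive consistent may reverse the ranking
of two routes when both are extended by an independent link. We ask how many
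times this can happen as more and more links are appended, and give three
answers for law invariant preferences. First, a risk measure on bounded
prospects allows at most one reversal if and only if it is a mixture of
entropic risk measures, plus or minus an increasing concave function of a
nonnegative dispersion index that is additive up to a possible cap. Second,
among the continuous, translation invariant and positively homogeneous maps on
$L^2$, only the mean-stdev maps have a bounded number of reversals; and the
number is unbounded for every coherent risk measure, other than the mean, that
is finite on some $L^p$ with $1\leq p<\infty$. Third, for rank-dependent
utilities with continuous utility and distortion, the number is zero, one or
unbounded, and we identify each case.
\end{abstract}

\section{Introduction}

Consider a driver who must choose between two roads with random travel times
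$X$ and $Y$. Both lead to the entrance of an avenue whose successive blocks
take times $Z_1,Z_2,\ldots$, independent of each other and of $(X,Y)$ (see
figure \ref{fig}). One would expect the choice not to depend on how far down
the avenue the destination lies. Cominetti and Torrico \cite{CT} called this
property {\em additive consistency}. They observed that it fails for the usual
models of risk-averse routing, and proved that among rank-dependent utilities
it singles out the entropic risk measures. By a later theorem of Mu, Pomatto,
Strack and Tamuz \cite{MPST}, the law invariant risk measures with this
property are exactly the mixtures of entropic ones.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=9mm}]
\node[v] (s) at (0,0) {$s$};
\node[v] (a) at (2.6,0) {$d_0$};
\node[v] (b) at (4.7,0) {$d_1$};
\node[v] (c) at (6.8,0) {$d_2$};
\node (e) at (8.3,0) {$\cdots$};
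\node[v] (f) at (10.2,0) {$d_n$};
\draw[->] (s) to[bend left=40] node[above] {$X$} (a);
\draw[->] (s) to[bend right=40] node[below] {$Y$} (a);
\draw[->] (a) -- node[above] {$Z_1$} (b);
\draw[->] (b) -- node[above] {$Z_2$} (c);
\draw[->] (c) -- (e);
\draw[->] (e) -- node[above] {$Z_n$} (f);
\end{tikzpicture}
\caption{The choice at $s$ for the destinations $d_0,\ldots,d_n$.}
\label{fig}
\end{figure}

These results do not distinguish among the inconsistent models, which can
behave very differently. Take the mean-stdev map
$\rho^{std}_\gamma(X)=\EE(X)+\gamma\sigma(X)$. If the stretch of avenue has
variance $v$, the difference in risk between the two routes is
\begin{equation}\label{eq:std}
\EE(X)-\EE(Y)+\gamma\big(\sqrt{\sigma^2(X)+v}-\sqrt{\sigma^2(Y)+v}\,\big).
\end{equation}
This is monotone in $v$, so the choice changes at most once however long the
avenue is. Now take Average Value-at-Risk at level $1/2$. Let $X\equiv 1.1$,
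and let $Y$ and all the $Z_i$ be traffic lights that cost $0$ or $2$ minutes
with equal probability. The risk of $i$ lights is $i+\EE|W_i|$, where $W_i$ is
a simple random walk, so the difference in risk at $d_i$ is
$0.1-\PP(W_i=0)$. This driver changes her choice at every one of the first
$63$ lights, and replacing $0.1$ by a smaller number gives as many reversals as
we wish.

It is then natural to ask {\em which preferences admit a bound on the number
of reversals}. For expected utility and deterministic changes of wealth, this
is the question behind the one-switch utilities of Bell \cite{Bell}. To our
knowledge it has not been studied for risk measures under successive
independent additions, which is the form it takes in a network.

\medskip
{\sc Our contribution:}
To each law invariant map $\rho$ we attach its {\em reversal number}
$N(\rho)$, the supremum of the number of reversals in figure \ref{fig}. We
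characterize the risk measures on $L^\infty$ with $N(\rho)\leq 1$, with no
assumption of smoothness or convexity. They are built like the mean-stdev map:
a mixture of entropic risk measures plays the role of the mean, a possibly
capped additive index that of the variance, and a concave function that of the
square root. We then show that for a continuous, translation invariant and
positively homogeneous map on $L^p$, $1\leq p<\infty$, {\em any} finite bound
on the reversals forces the map to depend only on the first
$\lfloor p\rfloor$ moments. For $p=2$ this characterizes the mean-stdev model.
It also implies that $N(\rho)=\infty$ for all real valued coherent risk
measures on $L^p$ except the mean. Finally we compute $N$ for all the
rank-dependent utilities considered in \cite{CT}. Only the values $0$, $1$ and
$\infty$ occur in this class, although every nonnegative integer is the
reversal number of some risk measure.

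\medskip
{\sc Structure of the paper:}
In \S\ref{sec:rev} we define the reversal number and give examples. In
\S\ref{sec:main} we treat in turn the risk measures with at most one reversal
(\S\ref{sec:one}), the continuous maps on $L^p$ (\S\ref{sec:Lp}), and the
rank-dependent utilities (\S\ref{sec:rdu}). We comment on the computation of
optimal routes in \S\ref{sec:routes}, and discuss earlier work in
\S\ref{sec:related}.

\section{Risk measures and preference reversals}\label{sec:rev}

Prospects are random variables on a standard atomless probability space. They
represent costs, so smaller values are preferred. A real valued map $\rho$ on
$L^p$, $1\leq p\leq\infty$, is a {\em risk measure} if it satisfies
\begin{itemize}
\item {\sc normalization:} $\rho(0)=0$,
\item {\sc monotonicity:} $\rho(X)\leq\rho(Y)$ whenever $X\leq Y$ almost surely,
\item {\sc translation invariance:} $\rho(X+t)=\rho(X)+t$ for $t\in\RR$.
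\end{itemize}
It is {\em coherent} if it is also convex and positively homogeneous.

{\em All maps in this paper are assumed law invariant.} We therefore identify
prospects with their laws, and write $X\oplus Z$ for the sum of independent
copies of $X$ and $Z$. Risk measures are then monotone for first-order
stochastic dominance. A map is {\em additive} if
$\rho(X\oplus Z)=\rho(X)+\rho(Z)$, and {\em additive consistent} if
$\rho(X)\leq\rho(Y)$ implies $\rho(X\oplus Z)\leq\rho(Y\oplus Z)$. For risk
measures the two notions agree \cite[Lemma 2.1]{CT}. We denote by $B_q$ a
Bernoulli variable with parameter $q$, and by $\varphi_X(u)=\EE(e^{iuX})$ the
characteristic function.

The entropic risk measures $\rho^{ent}_\beta(X)=\frac1\beta\ln\EE(e^{\beta X})$
extend continuously to $\beta=-\infty,0,\infty$, where they give the essential
infimum, the mean and the essential supremum of $X\in L^\infty$. We will use
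\cite[Theorem 1]{MPST}: the additive law invariant risk measures on $L^\infty$
are exactly the maps
\begin{equation}\label{eq:mix}
\Phi(X)=\int_{[-\infty,\infty]}\rho^{ent}_\beta(X)\,d\mu(\beta)
\end{equation}
with $\mu$ a Borel probability measure. We call them {\em entropic mixtures}.

\subsection{The reversal number}

Given $\rho$ and two prospects $X,Y$ we put
$$D(Z)=\rho(X\oplus Z)-\rho(Y\oplus Z),$$
and given link times $Z_1,\ldots,Z_n$ we put $S_0=0$ and
$S_i=Z_1\oplus\cdots\oplus Z_i$.

\begin{definition}[Reversal number]
$N(\rho)$ is the supremum of the integers $n\geq0$ for which there are
$X,Y\in L^\infty$ and nonnegative $Z_1,\ldots,Z_n\in L^\infty$ such that
$D(S_{i-1})D(S_i)<0$ for $i=1,\ldots,n$.
\end{definition}

The count may start at any node, since the first links can be absorbed into
$X$ and $Y$. For a translation invariant map the sign restriction on the $Z_i$
is irrelevant, and one may equally require $X,Y\geq0$. If the map is moreover
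continuous on $L^p$ with $p<\infty$, then unbounded prospects may be used,
because finitely many strict inequalities survive truncation.

Write $Z\preceq Z'$ if $Z'=Z\oplus W$ for some $W\in L^\infty$. This preorder
is directed, as $Z\oplus Z'$ follows both $Z$ and $Z'$.

\begin{lemma}\label{lem:mono}
Let $\rho:L^\infty\to\RR$ be translation invariant. Then $N(\rho)=0$ iff $\rho$
is additive consistent. Moreover, $N(\rho)\leq1$ iff for each pair $X,Y$ the
function $D$ is either nondecreasing or nonincreasing with respect to
$\preceq$.
\end{lemma}
\begin{proof}
Both ``if'' parts are clear. For the converses, note that by translating $Y$
we can add any constant to $D$. Thus $N(\rho)=0$ forces $D$ to be constant,
which gives additive consistency. Likewise $N(\rho)\leq1$ forces $D(Z')$ to lie
between $D(Z)$ and $D(Z'')$ whenever $Z\preceq Z'\preceq Z''$. Suppose in this
case that $D(Z)<D(Z\oplus W)$ and $D(Z')>D(Z'\oplus W')$ for some
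$Z,W,Z',W'$, and let $T=Z\oplus W\oplus Z'\oplus W'$. Then
$$D(0)\leq D(Z)<D(Z\oplus W)\leq D(T),$$
while the same argument with $Z',W'$ gives $D(0)>D(T)$, a contradiction.
\end{proof}

\subsection{Every reversal number occurs}

The following examples measure how predictable the arrival time is modulo a
fixed period, as one might do when connecting to a periodic service.

\begin{proposition}\label{prop:k}
For each integer $k\geq0$ there is a continuous risk measure on $L^1$ with
$N(\rho)=k$.
\end{proposition}
\begin{proof}
Take a polynomial $P$ of degree $k$ with $k$ simple roots in $(0,1)$, scaled so
that $|P'|\leq1$ on $[0,1]$, and let
\begin{equation}\label{eq:periodic}
\rho(X)=\EE(X)+P(|\varphi_X(1)|)-P(1).
\end{equation}
Since $|\varphi_X(1)-\varphi_Y(1)|\leq\EE|X-Y|$, this is a continuous risk
measure. For any $X,Y$, the difference $D(S_i)$ is a fixed polynomial of degree
at most $k$ evaluated at $w_i=|\varphi_{S_i}(1)|$. As $w_i$ is nonincreasing,
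$N(\rho)\leq k$. For $X\equiv\pi/2+P(0)$ and $Y=\pi B_{1/2}$ we get
$D(S_i)=P(w_i)$. A link $\pi B_q$ multiplies $w_i$ by $|1-2q|$, so we can make
$1=w_0>w_1>\cdots>w_k$ interlace the roots of $P$.
\end{proof}

\section{Preferences with finitely many reversals}\label{sec:main}

\subsection{Risk measures with at most one reversal}\label{sec:one}

By Lemma \ref{lem:mono}, the risk measures on $L^\infty$ with $N(\rho)=0$ are
the entropic mixtures. To describe the next level we need to know that
additivity can be tested on arbitrarily small delays. The first step of the
proof is a variant of the catalytic dominance theorem of \cite{MPST}, in which
the catalyst has to be a sum of small variables. We obtain it from the
one-variable case of P\'olya's theorem \cite[\S2.24]{HLP}: if a real polynomial
$Q$ is positive on $[0,\infty)$, then $(1+s)^nQ(s)$ has nonnegative
coefficients for large $n$.

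\begin{lemma}\label{lem:small}
Let $\rho$ be a risk measure on $L^\infty$ and $\delta>0$. If
$\rho(X\oplus Z)=\rho(X)+\rho(Z)$ for all $X$ and all $Z$ with
$\|Z\|_\infty\leq\delta$, then $\rho$ is additive.
\end{lemma}
\begin{proof}
Let $\G$ be the set of finite independent sums of prospects of norm at most
$\delta$. It contains the constants, and $\rho(X\oplus A)=\rho(X)+\rho(A)$ for
$A\in\G$. Denote by $K_Y\in C[-\infty,\infty]$ the function
$\beta\mapsto\rho^{ent}_\beta(Y)$.

\step{Step 1: if $K_Y<K_{Y'}$ on $[-\infty,\infty]$ then
$\rho(X\oplus Y)\leq\rho(X\oplus Y')$ for all $X$.}
By compactness the strict inequality persists after rounding $Y$ up and $Y'$
down to a fine lattice $\eta\ZZ$ with $\eta\leq\delta$. So we may assume that
both take values in $\eta\ZZ$. The Laurent polynomial
$$Q(s)=\sum_{j\in\ZZ}\big[\PP(Y'>j\eta)-\PP(Y>j\eta)\big]s^j
=\frac{\EE(s^{Y'/\eta})-\EE(s^{Y/\eta})}{s-1}$$
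is positive at every $s=e^{\beta\eta}>0$, including $s=1$ where it equals
$\EE(Y'-Y)/\eta$. After factoring out a power of $s$, P\'olya's theorem gives
an $n$ such that $(\frac{1+s}{2})^nQ(s)$ has nonnegative coefficients. This
says that $Y'\oplus A$ stochastically dominates $Y\oplus A$, where $A\in\G$ is
the sum of $n$ independent copies of $\eta B_{1/2}$. Hence
$\rho(X\oplus Y\oplus A)\leq\rho(X\oplus Y'\oplus A)$, and we cancel $\rho(A)$.

\step{Step 2: the differences $K_{A'}-K_A$ with $A,A'\in\G$ are dense in
$C[-\infty,\infty]$.}
Their closure $H$ is an additive group. For $0<q<1$ and
$\tau=\tanh(\beta\delta/2)$ we have
$$k_q(\beta):=\frac{\partial}{\partial q}K_{\delta B_q}(\beta)
=\frac{w(\beta)}{1+(2q-1)\tau},\qquad w(\beta)=\frac{2\tau}{\beta}>0,$$
with $w(0)=\delta$. The second derivative in $q$ is $-\beta k_q^2$, which is
bounded uniformly in $\beta$ for $q$ in a compact subset of $(0,1)$. Hence
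$n(K_{\delta B_{q+t/n}}-K_{\delta B_q})\to tk_q$ uniformly for each $t\in\RR$,
and $H$ contains the closed linear span of the $k_q$.

This span is $C_0(\RR)$. Indeed, if a finite signed measure $\nu$ on $\RR$
annihilates all the $k_q$, expanding in powers of $2q-1$ gives
$\int\tau^jw\,d\nu=0$ for all $j\geq0$. Since $\tau$ maps $\RR$
homeomorphically onto $(-1,1)$, the Weierstrass theorem yields $\nu=0$.
Finally, $H$ contains the constants and the functions $K_{tB_{1/2}}$ for
$0\leq t\leq\delta$, whose values at $-\infty$ and $\infty$ are $0$ and $t$. So
$H$ contains functions with arbitrary end values, and $H=C[-\infty,\infty]$.

\step{Step 3: conclusion.}
Given $Y$ and $\varepsilon>0$, Step 2 provides $A,A'\in\G$ with
$K_{A'-\varepsilon}<K_{Y\oplus A}<K_{A'+\varepsilon}$. By Step 1, for all $X$,
$$|\rho(X\oplus Y)+\rho(A)-\rho(X)-\rho(A')|\leq\varepsilon.$$
Comparing with $X=0$ gives $|\rho(X\oplus Y)-\rho(X)-\rho(Y)|\leq2\varepsilon$.
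\end{proof}

\begin{definition}[Dispersion index]
Let $\ell\in(0,\infty]$. A {\em dispersion index with cap $\ell$} is a law
invariant map $V:L^\infty\to[0,\ell]$ that vanishes on constants and satisfies
$V(X\oplus Y)=\min\{V(X)+V(Y),\ell\}$.
\end{definition}

We will also use Ling's representation theorem \cite{Ling} in the following
form. Let $*$ be a continuous, commutative, associative and nondecreasing
operation on $[0,b]$, where $0<b\leq\infty$, with neutral element $0$ and with
$a*a>a$ for $0<a<b$. Then there are $\ell\in(0,\infty]$ and an increasing
homeomorphism $f:[0,b]\to[0,\ell]$ such that
$f(a*a')=\min\{f(a)+f(a'),\ell\}$.

\begin{theorem}\label{thm:one}
A law invariant risk measure $\rho$ on $L^\infty$ satisfies $N(\rho)\leq1$ if
and only if, for a fixed choice of sign,
\begin{equation}\label{eq:rep}
\rho(X)=\Phi(X)\pm g(V(X)),
\end{equation}
where $\Phi$ is an entropic mixture, $V$ is a dispersion index with some cap
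$\ell$, and $g:[0,\ell]\to[0,\infty]$ is continuous, strictly increasing,
concave on $[0,\ell)$, and finite on the range of $V$, with $g(0)=0$.
\end{theorem}
\begin{proof}
Assume (\ref{eq:rep}). If $\ell<\infty$, extend $g$ by the constant $g(\ell)$,
which keeps it concave. Up to a sign and an additive constant, $D(Z)$ equals
$g(V(X)+v)-g(V(Y)+v)$ with $v=V(Z)$. By concavity this is monotone in $v$. (If
$V$ takes the value $\infty$ then $g$ is bounded, and the monotonicity extends
to infinite arguments by continuity.) Since $V$ is nondecreasing for $\preceq$,
we get $N(\rho)\leq1$.

Conversely, suppose that $N(\rho)\leq1$.

\step{Step 1: the additive part.}
By Lemma \ref{lem:mono} the function $Z\mapsto\rho(X\oplus Z)-\rho(Z)$ is
monotone. It is bounded by $\|X\|_\infty$, so it has a limit $\Phi(X)$ along
the directed set $(L^\infty,\preceq)$. Clearly $\Phi$ is a law invariant risk
measure. Taking limits in
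$$\rho(X\oplus Y\oplus Z)-\rho(Z)=
[\rho(X\oplus Y\oplus Z)-\rho(Y\oplus Z)]+[\rho(Y\oplus Z)-\rho(Z)]$$
shows that it is additive, hence an entropic mixture.

Let $r=\rho-\Phi$. If $r\equiv0$ we take $V\equiv0$, so assume otherwise. The
map $r$ vanishes on constants and is $2$-Lipschitz on $L^\infty$, so its range
$I$ is a nondegenerate interval containing $0$. The function
$$Z\mapsto r(X\oplus Z)-r(Y\oplus Z)=D(Z)-[\Phi(X)-\Phi(Y)]$$
is monotone with limit $0$, and therefore stays between $0$ and $r(X)-r(Y)$. In
particular $r(X\oplus Z)$ depends on $X$ only through $r(X)$ and, by symmetry,
on $Z$ only through $r(Z)$. Thus $r(X\oplus Z)=r(X)*r(Z)$ for an operation $*$
on $I$. This operation is commutative and associative, has neutral element
$0$, and satisfies
\begin{equation}\label{eq:lip}
0\leq a*z-a'*z\leq a-a'\qquad\mbox{for $a,a',z\in I$ with $a\geq a'$.}
\end{equation}

\step{Step 2: $r$ has constant sign.}
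If $z\leq0\leq a$ in $I$, then (\ref{eq:lip}) gives $a*z-z\leq a$ and
$a-z*a\leq-z$, so that $a*z=a+z$. Suppose that $r$ takes both signs, and pick
$X,Y$ with $r(X)=-r(Y)=a>0$. Given any $Z$, adding finitely many copies of $Y$
produces $Z'\succeq Z$ with $r(Z')\leq0$, and then $r(X\oplus Z')-r(Z')=a$.
This is impossible, since the limit of $r(X\oplus\cdot)-r(\cdot)$ is $0$.

Changing the sign of $r$ preserves the properties of $*$. So from now on
$\rho=\Phi\pm r$ with $r\geq0$, and we let $b=\sup I\in(0,\infty]$.

\step{Step 3: $e*e>e$ for $0<e<b$.}
We have $e*e\geq e$ by (\ref{eq:lip}). Suppose that equality holds and take
$X_0$ with $r(X_0)=e$. For $0\leq a\leq e$ we then have
$e=0*e\leq a*e\leq e*e=e$. Consider the risk measure
$$\tilde\rho(X)=\rho(X\oplus X_0)-\rho(X_0)=\Phi(X)\pm\big(r(X)*e-e\big).$$
If $\|Z\|_\infty\leq e/2$ then $r(Z)*e=e$, and hence
$\tilde\rho(X\oplus Z)=\tilde\rho(X)+\tilde\rho(Z)$ for all $X$. By Lemma
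\ref{lem:small}, $\tilde\rho$ is additive. This means that
$\tilde\rho(X)=\rho(X\oplus Z\oplus X_0)-\rho(Z\oplus X_0)$ for every $Z$, and
the limit in $Z$ gives $\tilde\rho=\Phi$. Therefore $r(X)\leq r(X)*e=e$ for all
$X$, contradicting $e<b$.

\step{Step 4: the index.}
If $b\notin I$, we extend $*$ to $[0,b]$ by making $b$ absorbing. The operation
is continuous by (\ref{eq:lip}) and the bounds $\max\{a,z\}\leq a*z\leq b$. Let
$f$ and $\ell$ be given by Ling's theorem. Then $V=f\circ r$ is a dispersion
index with cap $\ell$, and (\ref{eq:rep}) holds with $g=f^{-1}$. For $s,t\geq0$
with $s+2t<\ell$, inequality (\ref{eq:lip}) gives
$$g(s+2t)-g(s+t)=g(s+t)*g(t)-g(s)*g(t)\leq g(s+t)-g(s).$$
So $g$ is midpoint concave and, being continuous, concave.
\end{proof}

\noindent{\sc Remark.} The class is much larger than that of entropic mixtures.
Take $\alpha<\beta$, $V=\rho^{ent}_\beta-\rho^{ent}_\alpha$, and any $g$ as
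above with slope at most $1$. Both $\rho^{ent}_\alpha+g(V)$ and
$\rho^{ent}_\beta-g(V)$ are nondecreasing functions of
$(\rho^{ent}_\alpha,\rho^{ent}_\beta)$, so they are risk measures with at most
one reversal. A finite cap appears in the convex risk measure
$\max\{\EE(X),\rho^{ent}_\beta(X)-1\}$ with $\beta>0$. The value $V=\infty$
appears in $\EE(X)+1-|\varphi_X(1)|$, for which $V(X)=-\ln|\varphi_X(1)|$ and
$g(v)=1-e^{-v}$.

\subsection{Mean-stdev maps and coherent risk measures}\label{sec:Lp}

A model that is to handle heavy tailed travel times, such as log-normal ones,
is naturally defined on some $L^p$ with $p<\infty$. On these spaces the mean is
the only additive risk measure \cite[Fritz {\em et al.}]{FMT}. We now replace
additivity by an arbitrary bound on the number of reversals, and we do not
require monotonicity.

The proof exploits the classical fact that convolution is not cancellative
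\cite[\S XV.2]{Feller}: a suitable link can erase the difference between two
routes completely. Any further difference, however small, then decides the
choice, and repeating this produces reversals. We also write ratios of lattice
characteristic functions as ratios of compound Poisson ones, as is done for
quasi-infinitely divisible laws \cite[Lindner {\em et al.}]{LPS}.

\begin{theorem}\label{thm:Lp}
Let $1\leq p<\infty$ and $m=\lfloor p\rfloor$. Let $\rho:L^p\to\RR$ be law
invariant, translation invariant and continuous, with $N(\rho)<\infty$. Then
there is $Z_*\in L^p$ such that
\begin{equation}\label{eq:mom}
\rho(X\oplus Z_*)=\rho(Y\oplus Z_*)
\end{equation}
whenever $X,Y\in L^p$ have the same first $m$ moments. If $\rho$ is also
positively homogeneous, one can take $Z_*=0$.
\end{theorem}
\begin{proof}
Convergence of laws will mean $L^p$ convergence of their quantile functions.
The map $\rho$, independent sums and mixtures are continuous for it.

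Let $\M$ be the set of finite positive measures on $\RR$ with finite moments of
all orders. For $\nu\in\M$, let $\Pi(\nu)$ be the compound Poisson law with
characteristic function $\exp\int(e^{iux}-1)\,d\nu(x)$. Its $j$-th cumulant is
$\int x^jd\nu$, and $\Pi(\nu+\nu')=\Pi(\nu)\oplus\Pi(\nu')$. For a signed
measure put $\|\nu\|=\int(1+|x|^p)\,d|\nu|$. Then
\begin{equation}\label{eq:cp}
\Pi(\nu)\to0\quad\mbox{as}\quad\|\nu\|\to0,\ \nu\in\M.
\end{equation}
Indeed, conditioning on the number $J$ of jumps gives
$\EE|\Pi(\nu)|^p\leq\EE(J^p)\,\nu(\RR)^{-1}\!\int|x|^pd\nu$, and
$\EE(J^p)=O(\nu(\RR))$. Finally, for $v\in\RR^m$ let $\lambda_v$ be the signed
measure on $\{1,\ldots,m\}$ with $\int x^jd\lambda_v=v_j$ for $j=1,\ldots,m$.
It is the unique solution of a Vandermonde system and is linear in $v$.

Call two laws, or two measures in $\M$, {\em twins} if their Fourier transforms
agree near $0$. If $X$ and $Y$ are twins, then $X\oplus F=Y\oplus F$ for some
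$F\in L^p$. It suffices to give $F$ a density proportional to
$(\sin(ax)/x)^{2m+2}$ with $a>0$ small, since then $\varphi_F(u)=0$ for
$|u|\geq(2m+2)a$.

\step{Step 1: there is $R\in L^p$ such that, for all twins $\nu,\nu'\in\M$,}
\begin{equation}\label{eq:twins}
\rho(\Pi(\nu)\oplus W\oplus R)=\rho(\Pi(\nu')\oplus W\oplus R)
\quad\mbox{for all }W\in L^p.
\end{equation}
Suppose not. We construct, for each $n$, twins $X,Y\in L^p$ and
$Z_1,\ldots,Z_n\in L^p$ such that $(-1)^iD(S_i)>0$ for $i=1,\ldots,n$. This
gives $N(\rho)\geq n-1$ for all $n$, a contradiction.

For $n=0$ take $X=Y=0$. Given the construction for $n$, choose $F$ as above and
let $R=X\oplus F\oplus S_n=Y\oplus F\oplus S_n$. By assumption
(\ref{eq:twins}) fails for this $R$, some twins $\nu,\nu'$ and some $W$.
Exchanging $\nu$ and $\nu'$ if necessary, the left side minus the right side
has sign $(-1)^{n+1}$. Fix an integer $k\geq1$ and pass from $\nu'$ to $\nu$ in
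$k$ equal steps. At least one step changes the risk with that same sign, so
there is $0\leq j<k$ such that
$$(-1)^{n+1}\big[\rho(\Pi(\nu/k)\oplus W_k\oplus R)
-\rho(\Pi(\nu'/k)\oplus W_k\oplus R)\big]>0,$$
where $W_k=W\oplus\Pi\big((j\nu+(k-1-j)\nu')/k\big)$. Replace $X,Y$ by the
twins $X\oplus\Pi(\nu/k)$ and $Y\oplus\Pi(\nu'/k)$, and let
$Z_{n+1}=F\oplus W_k$. The last display is the required inequality for $i=n+1$.
Those for $i\leq n$ do not involve $W_k$, and they persist for large $k$ by
(\ref{eq:cp}) and continuity.

\step{Step 2: (\ref{eq:twins}) holds whenever $\nu,\nu'\in\M$ have the same
moments of orders $1,\ldots,m$.}
Mass at the origin does not affect $\Pi$, so we may assume that
$\zeta=\nu-\nu'$ annihilates all polynomials of degree at most $m$. Let
$\theta$ be a real Schwartz function whose Fourier transform equals $1$ near
$0$. For $L\geq1$ put $\theta_L(x)=\theta(x/L)/L$, and let $\zeta_L$ be the
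signed measure with density $\int\theta_L(x-y)\,d\zeta(y)$. The Fourier
transforms of $\zeta$ and $\zeta_L$ agree near $0$, so $\nu+\zeta_L^-$ and
$\nu'+\zeta_L^+$ are twins in $\M$. By Taylor's formula in $y$, the density of
$\zeta_L$ is bounded in absolute value by
$$\int\!\!\int_0^1|y|^{m+1}\,|\theta_L^{(m+1)}(x-ty)|\,dt\,d|\zeta|(y).$$
Using $1+|x|^p\leq2^p(1+|y|^p)(1+|x-ty|^p)$, we obtain
$$\|\zeta_L\|\leq C\int(1+|x|^p)\,|\theta_L^{(m+1)}(x)|\,dx=O(L^{p-m-1}),$$
which tends to $0$. Now apply Step 1 to these twins and let $L\to\infty$.

\step{Step 3: choice of $Z_*$.}
Let $\nu_0$ be the counting measure on $\{1,\ldots,m\}$ and
$Z_*=\Pi(\nu_0)\oplus R$. We claim that there is $\varepsilon_0>0$ such that
(\ref{eq:mom}) holds if $X,Y$ have the same first $m$ moments and
\begin{equation}\label{eq:near}
X\oplus\Pi(\nu)=Y\oplus\Pi(\nu')\quad\mbox{for some $\nu,\nu'\in\M$ with
$\|\nu\|<\varepsilon_0$.}
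\end{equation}
Comparing cumulants shows that $\nu$ and $\nu'$ have the same vector $v$ of
moments of orders $1,\ldots,m$. If $\varepsilon_0$ is small then
$\lambda=\nu_0-\lambda_v$ is a positive measure. Both $\nu+\lambda$ and
$\nu'+\lambda$ share these $m$ moments with $\nu_0$, so Step 2 gives
$$\rho(X\oplus Z_*)=\rho(X\oplus\Pi(\nu+\lambda)\oplus R)
=\rho(Y\oplus\Pi(\nu'+\lambda)\oplus R)=\rho(Y\oplus Z_*).$$

\step{Step 4: lattice laws.}
Let $X,Y$ take values in $\eta\ZZ$ and have the same first $m$ moments, and
suppose that $\varphi_X,\varphi_Y$ are entire functions without real zeros. For
$t\in[0,1]$ let $X_t$ be the mixture with characteristic function
$\varphi_t=(1-t)\varphi_X+t\varphi_Y$. All the $X_t$ have the same first $m$
moments.

There are only finitely many $t$ for which $\varphi_t$ has a real zero. Indeed,
at such a zero the periodic real-analytic function $\varphi_Y/\varphi_X$ takes
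the negative value $-(1-t)/t$. If its imaginary part is not identically zero,
the function is real at only finitely many points per period. Otherwise it is
real, nonvanishing and equal to $1$ at the origin, hence positive.

Fix any other $t$. For $t'$ close to $t$, the principal logarithm of
$\varphi_{t'}/\varphi_t$ is a smooth $2\pi/\eta$-periodic function. It vanishes
at $0$, takes conjugate values at $u$ and $-u$, and tends uniformly to $0$ with
each of its derivatives as $t'\to t$. Its Fourier series can thus be written
as $\int(e^{iux}-1)\,d\zeta(x)$, where $\zeta$ is a real signed measure on
$\eta\ZZ$ with $\zeta^\pm\in\M$, and $\|\zeta\|\to0$ as $t'\to t$. Hence
$X_t\oplus\Pi(\zeta^+)=X_{t'}\oplus\Pi(\zeta^-)$, which is (\ref{eq:near}). By
Step 3, the continuous function $t\mapsto\rho(X_t\oplus Z_*)$ is locally
constant outside a finite set. It is therefore constant, and (\ref{eq:mom})
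holds.

\step{Step 5: general laws.}
Let $X,Y\in L^p$ have the same first $m$ moments. Take $X_n\to X$ and
$Y_n\to Y$ with finite supports in $\frac1n\ZZ$. We may assume that their
characteristic functions have no real zeros. To achieve this, multiply the mass
at $j/n$ by $s^j$ and renormalize, where $s$ is close to $1$ and differs from
the moduli of the finitely many zeros of the generating functions. Let $v_n$ be
the vector of the first $m$ cumulants of $Y_n$ minus those of $X_n$, so that
$v_n\to0$. Step 4 applies to $X_n\oplus\Pi(\lambda_{v_n}^+)$ and
$Y_n\oplus\Pi(\lambda_{v_n}^-)$, and these converge to $X$ and $Y$. This proves
(\ref{eq:mom}).

If $\rho$ is positively homogeneous, applying (\ref{eq:mom}) to
$X/\varepsilon$ and $Y/\varepsilon$ gives
$\rho(X\oplus\varepsilon Z_*)=\rho(Y\oplus\varepsilon Z_*)$, and we let
$\varepsilon\to0^+$.
\end{proof}

The examples (\ref{eq:periodic}) show that $Z_*$ cannot be omitted in general.
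With positive homogeneity, that is, independence from the unit of time, we
obtain an axiomatic basis for the mean-stdev model.

\begin{corollary}\label{cor:std}
Let $\rho:L^2\to\RR$ be law invariant, translation invariant, positively
homogeneous and continuous. The following are equivalent:
\begin{itemize}
\item[(a)] $N(\rho)<\infty$,
\item[(b)] $N(\rho)\leq1$,
\item[(c)] $\rho=\rho^{std}_\gamma$ for some $\gamma\in\RR$.
\end{itemize}
\end{corollary}
\begin{proof}
By (\ref{eq:std}) we have (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is
trivial. Under (a), Theorem \ref{thm:Lp} shows that $\rho$ takes a single value
$\gamma$ on the prospects with mean $0$ and variance $1$. Translation
invariance and homogeneity then give (c).
\end{proof}

The map $\rho^{std}_\gamma$ is not monotone for $\gamma\neq0$, as one sees by
comparing $\pm B_q$ with $0$ for small $q$. One may hope to repair this defect
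by passing to a coherent risk measure, such as $\AVaR$ or a
mean-semideviation measure. The next result shows that on $L^p$ this always
makes the number of reversals unbounded.

\begin{corollary}\label{cor:coh}
Let $1\leq p<\infty$ and let $\rho:L^p\to\RR$ be a law invariant coherent risk
measure. Then either $\rho=\EE$ or $N(\rho)=\infty$.
\end{corollary}
\begin{proof}
A real valued, convex and monotone map on $L^p$ is continuous and
subdifferentiable \cite[Proposition 3.1]{RS}. Assume $N(\rho)<\infty$. By
Theorem \ref{thm:Lp}, $\rho(Y)$ depends only on
$M(Y)=(\EE(Y),\ldots,\EE(Y^m))$.

Let $X\in L^p$ have support $\RR$, and let $\xi$ be a subgradient of $\rho$ at
$X$. By coherence $\xi\geq0$, $\EE(\xi)=1$, and $\EE(\xi Y)\leq\rho(Y)$ for all
$Y$, with equality at $X$. So $X$ maximizes $\EE(\xi Y)$ subject to
$M(Y)=M(X)$. The map $M$ is continuously differentiable on $L^p$, and its
derivative at $X$ is onto because $1,X,\ldots,X^{m-1}$ are linearly
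independent. The Lagrange multiplier rule gives $\xi=P(X)$ for a polynomial
$P$, which is then nonnegative on $\RR$.

Moreover $P$ is nondecreasing. Otherwise we could take $x<x'$ with
$P(x)>P(x')$ and exchange the values of $X$ on two events of equal small
probability where $X$ is close to $x$ and $x'$ respectively. This would
preserve the law and increase the objective. A nonnegative nondecreasing
polynomial on $\RR$ is constant, so $\xi=1$ and $\rho(X)=\EE(X)$. The result
follows since the laws with support $\RR$ are dense.
\end{proof}

\subsection{Rank-dependent expected utilities}\label{sec:rdu}

Let $c:\RR\to\RR$ be continuous and strictly increasing, and let
$h:[0,1]\to[0,1]$ be continuous and nondecreasing with $h(0)=0$ and $h(1)=1$.
With $\VaR_v(X)=\inf\{x:\PP(X>x)\leq v\}$, the rank-dependent expected utility
of $X\in L^\infty$ is
$$\rho_c^h(X)=c^{-1}(U(X)),\qquad U(X)=\int_0^1c(\VaR_v(X))\,dh(v).$$
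For $c(x)=x$ this is the distortion risk measure $\rho^h$, and for $h(v)=v$ we
have $U(X)=\EE(c(X))$. It was proved in \cite[Theorem 3.3]{CT} that $\rho_c^h$
is additive consistent only when it is entropic. We compute the reversal number
in the same generality. We start with $\rho^h$, which need not be continuous
for any $L^p$ norm with $p<\infty$ and so requires its own argument.

\begin{lemma}\label{lem:dist}
If $h$ is not the identity then $N(\rho^h)=\infty$.
\end{lemma}
\begin{proof}
Fix $n$. The function $h(u)/u$ is continuous and nonconstant on $(0,1]$, so we
can find $0<u_0<\cdots<u_n=1$ at which its values are positive and distinct.
Let $R_u(X)=\int_0^u\VaR_{v/u}(X)\,dh(v)$, so that $R_1=\rho^h$. We construct,
by induction on $i\leq n$, bounded $X,Y$ and bounded $Z_1,\ldots,Z_i\geq0$ with
\begin{equation}\label{eq:ind}
(-1)^j\big[R_{u_i}(X\oplus S_j)-R_{u_i}(Y\oplus S_j)\big]>0,
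\qquad j=0,\ldots,i.
\end{equation}
For $i=0$ take $X=1$ and $Y=0$.

Assume (\ref{eq:ind}) for some $i<n$, and write $u=u_i$, $u'=u_{i+1}$. Let $X'$
be the lottery that gives $X+b$ with probability $u/u'$ and $a-M$ otherwise.
Let $Y'$ give $Y$ with probability $u/u'$ and $-M$ otherwise. We choose the
constants $a,b$ so that
$$h(u)\,b+[h(u')-h(u)]\,a=0,\qquad\EE(X')-\EE(Y')=(-1)^{i+1}.$$
This linear system does not involve $M$, and it is solvable because
$u'h(u)\neq uh(u')$. Now take $M$ so large that in each lottery the second
branch lies entirely below the first, even after adding any $S_j$ with
$j\leq i$. Then $\VaR_{v/u'}(X'\oplus S_j)-\VaR_{v/u'}(Y'\oplus S_j)$ equals
$\VaR_{v/u}(X\oplus S_j)-\VaR_{v/u}(Y\oplus S_j)+b$ for $v<u$, and equals $a$
for $u<v<u'$. By the first equation, replacing $(X,Y,u)$ by $(X',Y',u')$ leaves
the differences in (\ref{eq:ind}) unchanged.

Finally let $Z_{i+1}$ be uniform on $[0,L]$. If $|W|\leq C$, then
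$\PP(W\oplus Z_{i+1}>x)=(L-x+\EE(W))/L$ for $C\leq x\leq L-C$, and so
$$\VaR_v(W\oplus Z_{i+1})=L(1-v)+\EE(W)\quad\mbox{for }2C/L<v<1-2C/L.$$
For the remaining $v$, this quantile is within $C$ of $L(1-v)$. We apply this
to $W=X'\oplus S_i$ and $W=Y'\oplus S_i$. Since $h$ is continuous,
$$R_{u'}(X'\oplus S_{i+1})-R_{u'}(Y'\oplus S_{i+1})\to(-1)^{i+1}h(u')
\quad\mbox{as }L\to\infty.$$
As $h(u')>0$, a large $L$ completes the induction. The case $i=n$ gives
$N(\rho^h)\geq n$.
\end{proof}

The utilities in case (b) below are the increasing members of Bell's
``sumex'' and ``linear plus exponential'' families \cite{Bell}. If only
deterministic delays were allowed, sums of more exponentials would produce
every finite number of reversals. With random delays this hierarchy collapses.

\begin{theorem}\label{thm:rdu}
For $c$ and $h$ as above,
\begin{itemize}
\item[(a)] $N(\rho_c^h)=0$ if $h$ is the identity and $c'(x)=Ae^{\alpha x}$
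with $A>0$, $\alpha\in\RR$;
\item[(b)] $N(\rho_c^h)=1$ if $h$ is the identity and
$c'(x)=Ae^{\alpha x}+Be^{\beta x}$ with $A,B>0$, $\alpha<\beta$;
\item[(c)] $N(\rho_c^h)=\infty$ in all other cases.
\end{itemize}
\end{theorem}
\begin{proof}
The maps $\rho_c^h$ and $U$ have the same reversal number $N$, so we work with
$U$. Let $\E$ be the space of finite sums $\psi(t)=\sum_ja_jc(x_j+t)$ with
$\sum_ja_j=0$. Since $h$ is onto, any probability weights on finitely many
points arise as the distorted weights of some prospect. Hence each $\psi\in\E$
is a positive multiple of $t\mapsto U(X+t)-U(Y+t)$ for some $X,Y$. If
$\dim\E\geq n+1$, there are points $t_0<\cdots<t_n$ at which the values of
$\psi$ can be prescribed freely. Choosing alternating signs, the pair
$X+t_0,Y+t_0$ and the constant links $Z_i=t_i-t_{i-1}$ give $n$ reversals. Thus
\begin{equation}\label{eq:dim}
\dim\E\leq N+1.
\end{equation}

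In case (a) the map $\rho_c^h$ is entropic and $N=0$. In case (b) we have
$D(S_i)=a\,\EE(e^{\alpha S_i})+b\,\EE(e^{\beta S_i})$, with $a,b$ depending
only on $X,Y$. The ratio $\EE(e^{\beta S_i})/\EE(e^{\alpha S_i})$ is
nondecreasing in $i$ because $Z_i\geq0$. So $N\leq1$, and (\ref{eq:dim}) gives
equality since $\dim\E=2$. It remains to show that $N<\infty$ leads to (a) or
(b).

\step{Step 1: regularity.}
By (\ref{eq:dim}) the translates of $c$ span a finite dimensional space, and we
can use a classical argument (cf.\ \cite{AK}). This space is closed under
locally uniform limits, so it contains the mollifications of $c$. Its smooth
elements form a closed subspace, so $c$ itself is smooth. Taking limits of
difference quotients, we see that $\E$ contains $c'$ and is invariant under
differentiation. By the Cayley--Hamilton theorem and a dimension count, $\E$ is
the solution space of a homogeneous linear differential equation of order
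$d=\dim\E$ with constant real coefficients.

\step{Step 2: $h$ is the identity.}
Take $x_0$ with $c'(x_0)>0$. For every $W\in L^\infty$,
$$[U(x_0+\varepsilon W)-c(x_0)]/\varepsilon\to c'(x_0)\rho^h(W)
\quad\mbox{as }\varepsilon\to0^+.$$
If $X,Y,Z_1,\ldots,Z_n$ give $n$ reversals for $\rho^h$, then
$x_0+\varepsilon X$, $x_0+\varepsilon Y$ and the links $\varepsilon Z_i$ give
$n$ reversals for $U$ when $\varepsilon$ is small. Hence $N(\rho^h)\leq N$, and
Lemma \ref{lem:dist} applies.

\step{Step 3: $d\leq2$.}
Suppose $d\geq3$, and consider the solution $\psi\in\E$ with $\psi(0)=0$,
$\psi'(0)=-a$, $\psi''(0)=1$, and any further initial data equal to zero. For
$a=0$ it is positive at some $t_1>0$, and this persists for small $a>0$. Fix
such an $a>0$ and let $b=\psi(t_1)>0$. Since $h$ is the identity, there are
$X,Y$ for which $D(Z)$ is a fixed positive multiple of $\EE(\psi(Z))$. We now
alternate rare long delays with short sure ones:
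$$Z_1=t_1B_{\varepsilon/b},\qquad Z_i\equiv2\varepsilon/a\ \mbox{ for even }i,
\qquad Z_i=t_1B_{2\varepsilon/b}\ \mbox{ for odd }i\geq3.$$
For each fixed $i\geq1$, a first order expansion gives
$\EE(\psi(S_i))=(-1)^{i+1}\varepsilon+O(\varepsilon^2)$ as
$\varepsilon\to0^+$. This yields arbitrarily many reversals, a contradiction.

\medskip
Thus $c'$ is a nonzero solution of an equation of order at most two, and
$c'\geq0$ on $\RR$. Oscillating solutions and solutions $(A+Bx)e^{\alpha x}$
with $B\neq0$ change sign, as do sums of two distinct exponentials with
coefficients of opposite signs. Only (a) and (b) remain.
\end{proof}

\section{A remark on computing optimal routes}\label{sec:routes}

Consider a network with independent bounded link times $\tau_a\geq0$. As noted
in \cite{CT}, a risk measure without reversals needs one number per link, and
route choice becomes a shortest path problem. Theorem \ref{thm:one} shows that
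with one reversal two numbers per link suffice, since the risk of a path $P$ is
$$\sum_{a\in P}\Phi(\tau_a)\ \pm\
g\Big(\min\Big\{\sum_{a\in P}V(\tau_a),\,\ell\Big\}\Big).$$
Suppose that the sign is positive and all the $V(\tau_a)$ are finite. The risk
is then a concave nondecreasing function of the two totals, so its minimum is
attained at a vertex of the lower left boundary of their convex hull. Some
optimal route is therefore a shortest path for the lengths
$\Phi(\tau_a)+\lambda V(\tau_a)$ with a suitable $\lambda\geq0$. This is the
parametric structure exploited by Nikolova {\em et al.} \cite{NKBM} for
objectives based on means and variances. Here it follows from a condition on
the driver's choices.

\section{Related work}\label{sec:related}

The case of no reversals is well understood. Additive premium principles were
studied by Gerber \cite{Gerber}, and their role in routing by Cominetti and
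Torrico \cite{CT}, whose example with a single appended link is the starting
point of this paper. Entropic mixtures were obtained by Goovaerts {\em et al.}
\cite{GKLT} under a stronger monotonicity axiom, and by Mu {\em et al.}
\cite{MPST} under the usual one. Theorem \ref{thm:one} uses the latter result
to identify $\Phi$. The passage from the Lipschitz bound (\ref{eq:lip}) to the
concavity of $g$ is familiar from the theory of Archimedean copulas \cite{SS}.

For unbounded prospects, Mattner \cite{Mattner} showed that the continuous
additive functionals on laws with all moments are the linear combinations of
cumulants. Pomatto {\em et al.} \cite{PST}, Fritz {\em et al.} \cite{FMT} and
Whitmeyer \cite{Whit} characterized the mean and the linear mean-variance maps
by additivity together with monotonicity in a stochastic order. All these
results assume exact additivity, which excludes $\rho^{std}_\gamma$ for
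$\gamma\neq0$. Theorem \ref{thm:Lp} shows that, for continuous translation
invariant maps on $L^p$, a reduction to moments already follows from a bound on
the number of reversals.

The idea of classifying preferences by how often they switch is due to Bell
\cite{Bell}, who let the wealth of an expected utility maximizer grow. It was
developed by Bell and Fishburn \cite{BF} and by Denuit {\em et al.} \cite{DES},
and carried over to ordinal utility functions by Abbas and Bell \cite{AB}. A
condition on deterministic shifts is vacuous for risk measures, since they are
translation invariant. It is the randomness of the appended links that makes
the count informative for them.

Mean-stdev preferences are widely used in routing, for instance by Nikolova and
Stier-Moses \cite{NS}, although they are neither monotone nor additive
consistent. Corollary \ref{cor:std} gives a reason in their favor: within its
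class, no other model keeps the inconsistency bounded. Our results leave some
questions open. Theorem \ref{thm:one} describes the structure of a given risk
measure, but does not list the triples $(\Phi,V,g)$ for which (\ref{eq:rep}) is
monotone. We have no representation for the risk measures on $L^\infty$ with
$2\leq N(\rho)<\infty$. Nor have we determined the reversal number of those
coherent risk measures on $L^\infty$ that are covered by neither Corollary
\ref{cor:coh} nor Lemma \ref{lem:dist}.

\end{document}
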